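# Testing Large Structural Changes in Ising Models: The Minimax Rate and Its Breakdown at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to detect that $s$ edges have changed in an Ising model on $p$ spins with bounded degree and couplings. Gangrade, Nazer and Saligrama (2020) conjectured the rate $\log(1+p^2/s^2)$ for testing against a known model, so that a bounded number of samples would reveal a linear number of changes. We prove this rate throughout the tree uniqueness region, using a screened product of residual statistics. We then show that the conjecture is false in general. At low temperature, order $\log p$ samples are needed even to distinguish the empty graph from a graph with $p/8$ edges, which is the order needed to learn the whole graph. When both models are unknown, we locate the transition exactly: a linear number of changes can be detected with $O(1)$ samples below the uniqueness threshold and requires $\Theta(\log p)$ samples above it.

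## 1 Introduction

Ising models describe networks of interacting binary variables in neuroscience, biology and machine learning, where the object of interest is often the difference between two networks (Ideker and Krogan, 2012). The zero-field model on $\{\pm1\}^p$ is
$$P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),$$
with edge set $E(P_\theta)=\{ij:\theta_{ij}\ne0\}$. Let $\mathcal I=\mathcal I(d,\alpha,\beta)$ be the class of models with maximum degree at most $d$ and $\alpha\le|\theta_{ij}|\le\beta$ on every edge. For fixed $(d,\alpha,\beta)$, learning the edge set takes $\Theta(\log p)$ samples (Santhanam and Wainwright, 2012; Bresler, 2015).

A basic question is whether detecting a change of $s$ edges is cheaper than learning the graph. Liu et al. (2017) estimated sparse changes directly, under additional regularity conditions. Gangrade et al. (2017) proved lower bounds for a single changed edge, and Gangrade et al. (2018) asked whether large changes are easier. Gangrade et al. (2020) obtained lower bounds proportional to $\log(1+p/s^2)$. They also gave tests for large changes in trees, and for large deletions in forests and high-temperature ferromagnets, all with uniform weights. For the full class they conjectured, in their Section 3.1, that $p/s^2$ should be replaced by $p^2/s^2$. A related literature measures separation by a statistical divergence (Daskalakis et al., 2019; Bezáková et al., 2020).

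For fixed $(d,\alpha,\beta)$ and $s\gg\sqrt p$, these results place the sample complexity only between a constant and $\log p$. They also leave open whether temperature affects the dependence on $p$ and $s$.

We make three contributions. First, we prove the conjectured rate, with the optimal factor $\alpha^{-2}$, whenever $(d-1)\tanh\beta<1$. Signs, weights and the type of change are arbitrary. Second, we disprove the conjecture at low temperature. This is our main result. It rests on an Ising model that runs a noisy parity circuit and thereby cancels the statistical trace of its own edges. Third, we show that two-sample testing has a phase transition exactly at $(d-1)\tanh\beta=1$. The table lists the rates for fixed $(d,\alpha,\beta)$ and $1\le s\le p/8$, where $\alpha_0,\beta_0$ are absolute constants.

| Regime | One model known | Both models unknown |
|---|---|---|
| $(d-1)\tanh\beta<1$ | $\Theta(\log(1+p^2/s^2))$ | $O(\min\{p/s,\log p\})$ |
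| $(d-1)\tanh\beta>1$ | $\Omega(\log(1+p^2/s^2))$ | $\Theta(\log p)$ |
| $d\ge30,\ \alpha\le\alpha_0,\ \beta\ge\beta_0$ | $\Theta(\log p)$ | $\Theta(\log p)$ |

Section 2 treats the uniqueness region, Section 3 low temperature, and Section 4 the two-sample problem. Section 5 lists what remains open. Proofs are in the Supplementary Material.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $y^S=\prod_{a\in S}y_a$ for $y\in\{\pm1\}^n$ and $S\subset[n]$. Total variation distance is $\mathrm{TV}$, and $W_1,W_2$ are the Wasserstein distances for the Euclidean norm. The uniform law on $\{\pm1\}^p$, which is the Ising model with no edges, is $P_0$. Throughout, $d\ge3$, $0<\alpha\le\beta$, and $s$ is an integer in $[1,p/8]$.

## 2 Minimax-optimal rate in the uniqueness region

### 2.1 Formulation of the testing problem

We are given $P\in\mathcal I$ and independent samples from an unknown $Q\in\mathcal I$, and we test
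$$H_0:Q=P\quad\text{versus}\quad H_1:|E(P)\triangle E(Q)|\ge s.\tag{1}$$
The risk of a possibly randomized test is its type I error plus its largest type II error. Let $n_{\rm GoF}(s)$ be the least sample size at which risk at most $1/4$ is attainable for every $P\in\mathcal I$. The conjecture asserts that $n_{\rm GoF}(s)$ has order $\log(1+p^2/s^2)$, up to factors depending on $(d,\alpha,\beta)$.

### 2.2 Lower bound result

**Theorem 1 (Lower bound).** *At every temperature,*
$$n_{\rm GoF}(s)>\alpha^{-2}\log\Big(1+\frac{p^2}{10s^2}\Big).$$

The proof hides a random matching of $s$ edges. It extends to all $s$ the perfect matching construction of Daskalakis et al. (2019).

### 2.3 Upper bound result for a residual-based test

For $P=P_\theta$, define the pseudo-likelihood residuals (Besag, 1975) and their products with the other spins,
$$R_i(x)=x_i-\tanh\Big(\sum_j\theta_{ij}x_j\Big),\qquad Z_{ij}(x)=R_i(x)\,x_j\quad(i\ne j).$$
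Every $Z_{ij}$ has mean zero under $H_0$. Split $3n$ samples into three equal batches, and let $\bar Z,\bar Z',\bar Z''$ be the batch averages. With $\tau=\alpha/\{4d\cosh^4(\beta d)\}$, set
$$\mathcal S=\{(i,j):|\bar Z''_{ij}|\ge\tau\},\qquad A=\sum_{(i,j)\in\mathcal S}\bar Z_{ij}\bar Z'_{ij},\tag{2}$$
and reject when $A\ge s\tau^2/d$. Multiplying two copies on a set screened by a third is the device that Fan et al. (2025) use for dynamic networks with independent edges.

**Theorem 2 (Upper bound).** *Suppose that $(d-1)\tanh\beta<1$. There is $C=C(d,\beta)$ such that test (2) has risk at most $1/4$ whenever $n\ge C\alpha^{-2}\log(1+p^2/s^2)$.*

Theorems 1 and 2 prove the conjecture in the uniqueness region. The test runs in time $O(np^2)$ and does not require sampling from $P$.

## 3 Breakdown of the rate at low temperature

### 3.1 Lower bound result

**Theorem 3 (Lower bound).** *There are absolute constants $c>0$ and $0<\alpha_0<\beta_0$ with the following property. For all large $p$ there is a random $Q\in\mathcal I(30,\alpha_0,\beta_0)$, always having at least $p/8$ edges, such that for $n=\lfloor c\log p\rfloor$,*
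$$\mathrm{TV}\big(\mathbb E\,Q^{\otimes n},\,P_0^{\otimes n}\big)\to0\qquad(p\to\infty).$$
*Consequently, for fixed $d\ge30$, $\alpha\le\alpha_0$ and $\beta\ge\beta_0$, we have $n_{\rm GoF}(s)=\Theta(\log p)$ uniformly in $1\le s\le p/8$.*

The conjectured rate is bounded when $s$ is proportional to $p$, so Theorem 3 refutes it for any choice of prefactor.

### 3.2 Idea of the construction

Arrange $r$ samples as the rows of an array with columns $x_i\in\{\pm1\}^r$. Its *overlap vector* is
$$O=(O_S)_{\emptyset\ne S\subset[r]},\qquad O_S=\sum_i x_i^S.\tag{3}$$
This is the Fourier transform of the histogram of columns, so it is sufficient once the vertices are relabeled at random. Under $P_0$ it is close to $N(0,pI)$. Under $Q$, an overlap with $|S|=2$ has second moment $\sum_{i,j}(\mathbb E_QX_iX_j)^2$, which correlations can only increase. This suggests that many edges are always visible.

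We move the excess onto a rare event. Each vertex of $Q$ is a noisy copy of a function of a few random bits. The functions are chosen so that, outside the rare event, their columns are *exactly* equidistributed. This removes variance from $O$, and we arrange that it removes more than the edges add, for every $S$ at once. The deficit is then filled by $o(p)$ leaves whose numbers are randomized by the prior.

## 4 Testing without a known reference model

### 4.1 Formulation of the testing problem

Now both $P,Q\in\mathcal I$ are unknown, and we test (1) from $n$ samples of each. Let $n_{\rm TS}(s)$ be the least $n$ at which the largest type I and type II errors can sum to at most $1/4$. One can simulate samples from a known $P$, and one can learn both graphs. Hence
$$n_{\rm GoF}(s)\le n_{\rm TS}(s)\le C(d,\alpha,\beta)\log p.\tag{4}$$

### 4.2 Lower bound result above the uniqueness threshold

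**Theorem 4 (Lower bound).** *If $(d-1)\tanh\beta>1$, there is $c=c(d,\beta)>0$ such that $n_{\rm TS}(s)\ge c\log p$ for all large $p$ and all $s\le p/8$.*

The proof masks the changed edges with ordered components shared by $P$ and $Q$. These play the role of the heavy elements in lower bounds for closeness testing (Valiant, 2011; Batu et al., 2013).

### 4.3 Upper bound result below the uniqueness threshold

**Theorem 5 (Upper bound).** *If $(d-1)\tanh\beta<1$, then $n_{\rm TS}(s)\le C(d,\beta)\,p/(s\alpha^2)$.*

Thus, for $s$ proportional to $p$, the two-sample complexity jumps from a constant to order $\log p$ at the uniqueness threshold. The transition is statistical and involves no computational assumption.

## 5 Discussions

The rate $\log(1+p^2/s^2)$ is a lower bound at every temperature, is attained in the uniqueness region, and is unattainable at low temperature. We have not located the boundary between the last two regimes for a known reference model. For two samples, the critical case is open, as is the exact rate in the uniqueness region when $s=p^{1-o(1)}$ and $s=o(p)$. We have not optimized the dependence of the constants on $d$ and $\beta$.

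# Supplementary Material

## A Proofs of Theorems 1–2 and supporting lemmas

### A.1 Proof of Theorem 1

Take $P=P_0$, and let $Q$ put weight $\alpha$ on a uniformly random matching $M$ of $s$ edges. With $t=\tanh\alpha$, the likelihood ratio of one sample is $\prod_{ij\in M}(1+tx_ix_j)$. For an independent copy $M'$, the $\chi^2$-divergence of the mixture from the null therefore satisfies
$$1+\chi^2=\mathbb E\prod_{\gamma}(1+t^{|\gamma|})^n\le\mathbb E\prod_\gamma(1+a),\qquad a=e^{n\alpha^2}-1.$$
Here $\gamma$ runs over the cycles of $M\cup M'$, and a shared edge counts as a cycle of length two.

Fix $M$. At most $(2s)^j$ possible cycles use $j$ edges of $M$. The probability that $M'$ contains $j$ given disjoint edges is at most $s^j/\prod_{i<j}\binom{p-2i}2\le(4s/p^2)^j$. Expanding the product over families of disjoint cycles gives
$$1+\chi^2\le\exp\Big\{a\sum_{j\ge1}(8s^2/p^2)^j\Big\}\le\exp(10as^2/p^2).$$
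If $n\alpha^2\le\log\{1+p^2/(10s^2)\}$, then $\chi^2\le e-1$. Every test then has risk at least $1-\frac12\sqrt{e-1}>1/4$. ∎

### A.2 Proof of Theorem 2

Let $\mu_{ij}=\mathbb E_QZ_{ij}$ and $M=\sum_{\mathcal S}\mu_{ij}^2$. By Lemma 2 and independence of the batches,
$$\mathbb E(A\mid\mathcal S)=M,\qquad\operatorname{Var}(A\mid\mathcal S)\le2\kappa M/n+\kappa^2|\mathcal S|/n^2.\tag{5}$$
Since $|Z_{ij}|\le2$, Hoeffding's inequality gives, for $C$ large,
$$\mathbb P(|\bar Z''_{ij}-\mu_{ij}|\ge\tau/2)\le2e^{-n\tau^2/32}\le s^2/(100p^2).$$
By Markov's inequality, with probability at least $0.99$ the set $\mathcal S$ contains at most $s^2$ pairs with $|\mu_{ij}|<\tau/2$. On this event $|\mathcal S|\le s^2+4M/\tau^2$.

Under $H_0$ we have $M=0$. Chebyshev's inequality bounds the type I error by $0.01+\kappa^2d^2/(n\tau^2)^2$.

Under $H_1$, Lemma 1 provides at least $s/d$ pairs with $|\mu_{ij}|\ge2\tau$. With probability at least $0.99$, half of them lie in $\mathcal S$, so that $M\ge2s\tau^2/d$. On both events,
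$$\mathbb P(A<M/2\mid\mathcal S)\le\frac{8\kappa}{nM}+\frac{4\kappa^2s^2}{n^2M^2}+\frac{16\kappa^2}{n^2\tau^2M}\le\frac{4\kappa d}{n\tau^2}+\frac{\kappa^2(d^2+8d)}{(n\tau^2)^2}.$$
The errors sum to less than $1/4$ once $n\tau^2$ exceeds a constant depending on $(d,\beta)$. ∎

### A.3 Lemmas 1–2 and their proofs

**Lemma 1.** *Under $H_1$, at least $s/d$ ordered pairs satisfy $|\mu_{ij}|\ge2\tau$.*

*Proof.* Write $Q=P_{\theta'}$. At least $s/d$ vertices touch a changed edge. Fix such a vertex $i$, and let $v_j=\theta'_{ij}-\theta_{ij}$. This vector has at most $2d$ nonzero entries, and $\|v\|_\infty\ge\alpha$. Let $h,h'\in[-\beta d,\beta d]$ be the local fields at $i$ under $\theta,\theta'$. Then
$$\sum_jv_j\mu_{ij}=\mathbb E_Q\{(\tanh h'-\tanh h)(h'-h)\}\ge\frac{\mathbb E_Q\langle v,X\rangle^2}{\cosh^2(\beta d)}\ge\frac{\|v\|_\infty^2}{\cosh^4(\beta d)}.$$
The last step conditions on all spins except one at which $|v_j|$ is largest. The left side is at most $2d\|v\|_\infty\max_j|\mu_{ij}|$, so $\max_j|\mu_{ij}|\ge2\tau$. ∎

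**Lemma 2.** *If $(d-1)\tanh\beta<1$, there is $\kappa=\kappa(d,\beta)$ such that $\operatorname{Cov}_Q(Z)$ has operator norm at most $\kappa$ for all $P,Q\in\mathcal I$.*

*Proof.* We first bound influences by a recursive coupling, as in Goldberg et al. (2005). Put $t=\tanh\beta$ and $\eta=t/\{1-(d-1)t\}$, and allow arbitrary external fields. We claim that changing the field by at most $2\beta$, at a vertex of degree at most $d-1$, moves the law by at most $\eta$ in Hamming–Wasserstein distance.

Use induction on the number of vertices. The spin at that vertex can be coupled to disagree with probability at most $t$. If it agrees, the remaining laws coincide. Otherwise they differ by at most $d-1$ field changes of the same kind on a smaller graph. The distance is thus at most $t\{1+(d-1)\eta\}=\eta$, which proves the claim.

It follows that, under any pinning, the total influence of one spin on the others is at most $d\eta$. All conditional single-spin probabilities are at least $(1+e^{2\beta d})^{-1}$. For a spin system of bounded degree, these two bounds imply approximate tensorization of entropy, and hence of variance, with a constant depending only on the bounds and the degree (Chen et al., 2021; Blanca et al., 2022). Therefore
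$$\operatorname{Var}_Qf\le C(d,\beta)\sum_k\mathbb E_Q\{f(X^{(k)})-f(X)\}^2,\tag{6}$$
where $X^{(k)}$ is $X$ with spin $k$ flipped.

Flipping spin $k$ changes $R_i$ by at most $2$, and only if $i$ is $k$ or a $P$-neighbor of $k$. Both $X$ and $R(X)$ are odd, so they have mean zero. By (6), $\mathbb E_Q\langle v,X\rangle^2$ and $\mathbb E_Q\langle v,R\rangle^2$ are at most $C(d,\beta)\|v\|_2^2$.

A linear combination of the $Z_{ij}$ has the form $f=R^\top BX$. Expanding the increments gives
$$\sum_k\{f(X^{(k)})-f(X)\}^2\le C(d)\big(\|BX\|_2^2+\|B^\top R\|_2^2+\|B\|_F^2\big).$$
The right side has mean at most $C(d,\beta)\|B\|_F^2$. A second use of (6) finishes the proof. ∎

## B Proof of Theorem 3 and supporting lemmas

In this section $n=\lfloor c\log p\rfloor$, where $c$ is chosen last, and $p$ is large. We write $a\preceq b$ if $a\le C^nb$ for an absolute constant $C$ that does not depend on $c$. Thus $\log p\preceq1$, and each of the quantities below that is $\preceq1$ is at most $p^{0.01}$ once $c$ is small.

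### B.1 Construction of the circuit

A *gate of weight $w$* is a new spin $x$ with three inputs $z_1,z_2,z_3$. Each input is an earlier spin or its negative, and repetitions are allowed. The conditional law of the gate is
$$\frac{\exp\{wx(z_1+z_2+z_3)\}}{2\cosh\{w(z_1+z_2+z_3)\}}.$$
By the star–triangle identity, the logarithm of the denominator equals a constant plus $\gamma_w(z_1z_2+z_1z_3+z_2z_3)$, where $\gamma_w=\frac14\log(\cosh3w/\cosh w)$. Appending a gate to a zero-field Ising model therefore gives a zero-field Ising model, *without changing the law of the earlier spins*. The same holds for appending a leaf.

A gate disagrees with the majority of its inputs with probability at most $e^{-2w}$. Its conditional mean is $a_1(z_1+z_2+z_3)+a_3z_1z_2z_3$, where
$$a_1=\tfrac14(\tanh3w+\tanh w),\qquad a_3=\tfrac14(\tanh3w-3\tanh w).$$
For large $w$, the number $m=\{(3a_1-1)/|a_3|\}^{1/2}$ lies in $(0,1)$ and solves $m=3a_1m+a_3m^3$. Set
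$$\delta=(1-m)/2,\qquad b=a_1+a_3m^2=1-2a_1.$$
Both are positive and tend to zero as $w\to\infty$. We fix $w$ to be a sufficiently large absolute constant and define $w'$ by $e^{-2w'}=\delta^2$.

Let $K=4^n$, and let $B\in[p^{0.1},2p^{0.1}]$ be a multiple of $K^2$. Put $N_\ell=2^\ell B$, and choose $L$ so that $N=N_L$ satisfies $p/32<KN\le p/16$. To *wire* a set of inputs to a list of spins means to match them by a uniformly random bijection. All wirings are independent and belong to the prior, so the $n$ samples share them.

**1) Sources.** Take $2n+1$ disjoint copies of a cubic graph on $B$ vertices with edge expansion at least an absolute constant $h>0$ (Bollobás, 1988). Give the edges weight $J=100/h$. A source has more than $B/100$ minority spins with probability at most $2^Be^{-2B}\le e^{-B}$. Let $\zeta_0,\dots,\zeta_{2n}$ be the majority signs, with ties decided by the first spin. They are independent and uniform.

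**2) Parities.** A *label* is an odd-sized subset $u\subset\{0,\dots,2n\}$, and its *phase* is $\phi_u=\prod_{j\in u}\zeta_j$. There are $K$ labels. We have
$$xyz=\operatorname{maj}\{-\operatorname{maj}(x,y,z),\ \operatorname{maj}(x,y,-z),\ z\},\qquad x=\operatorname{maj}(x,x,x).$$
Hence a majority circuit of size $O(nK)$ computes all phases, with each node feeding at most six inputs and each output node feeding none.

We implement this circuit by multiplexing (von Neumann, 1956). Every node is represented by a bundle of $B$ spins, starting from the sources. A majority node becomes two layers of $B$ gates of weight $w$. For $j=1,2,3$, the $j$th inputs of the first layer are wired to the $j$th input bundle, negated if required. The $j$th inputs of the second layer are wired to the first layer. The second layer is the bundle of the node.

**3) Chains.** Layer $0$ of chain $u$ is the bundle of $\phi_u$. For $1\le\ell\le L$, layer $\ell$ consists of $N_\ell$ gates of weight $w$. For each $j$, their $j$th inputs are wired to a list containing every spin of layer $\ell-1$ twice.

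**4) Cells.** For each ordered triple of labels $(u_1,u_2,u_3)$, create $N/K^2$ cells, giving $KN$ cells in all. A cell has four gates of weight $w'$: three *mixers* $c_1,c_2,c_3$, and an *output* $o$ whose inputs are the mixers. For each $i,j\in[3]$ and each label $u$, wire the $j$th inputs of $c_i$, over the $N$ cells with $u_j=u$, to layer $L$ of chain $u$.

Steps 1 and 2 use $p_0\preceq p^{0.1}$ spins. Steps 3 and 4 add $p_1\le6KN\le3p/8$ spins.

Over $n$ samples, each $\zeta_j$ and each $\phi_u$ is a column in $\{\pm1\}^n$. Call the source spins *good* if two conditions hold:

- every source has at most $B/100$ minority spins in every sample;
- the $2n$ independent uniform columns $\zeta_0\zeta_j$ generate the group $\{\pm1\}^n$.

This fails with probability at most $n(2n+1)e^{-B}+2^{-n}$. For good sources, the map $u\mapsto\phi_u$ is affine over $\mathbb F_2$ and onto. Hence
$$\text{every element of }\{\pm1\}^n\text{ equals }\phi_u\text{ for exactly }K/2^n\text{ labels}.\tag{7}$$
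From now on we condition on good source spins. Expectations are over both the wirings and the gate noise.

The *error pattern* of a spin in chain $u$ is its column multiplied entrywise by $\phi_u$. Let $\nu_{u,\ell}$ be the empirical law of the error patterns in layer $\ell$. Let $\pi$ be the law of $n$ independent signs with mean $m$.

### B.2 Proof of Theorem 3

By Lemma 5 below, the overlap vector of the $p_1$ spins is within $W_1$ distance $\preceq p^{0.3}$ of $N(0,\operatorname{diag}(V_{|S|}))$. The variances $V_k$ are deterministic and at most $p_1$. We first add leaves that supply the missing variance.

For $j\in[n]$, let $t_j=(1+j/n)/4$. Choose $\lambda_1,\dots,\lambda_n$ to solve the Vandermonde system
$$\sum_{j=1}^n\lambda_j(mt_j)^k=\sqrt{p_1-V_k},\qquad k\in[n].\tag{8}$$
The nodes $mt_j$ lie in $[1/8,1/2]$ and have spacing at least $1/(8n)$. The absolute coefficients of the $j$th Lagrange polynomial therefore sum to at most $2^n(8n)^{n-1}/\{(j-1)!(n-j)!\}\preceq1$. Thus $|\lambda_j|\preceq\sqrt p$.

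As part of the prior, draw independent standard normal variables $g_u$. For each $(u,j)$, create
$$\lfloor p^{0.55}+\lambda_jg_u/\sqrt K\rfloor$$
leaves of weight $\operatorname{artanh}t_j$, clipping this number to $[0,\lfloor2p^{0.55}\rfloor]$. Attach the leaves with label $u$ to distinct, uniformly random spins in layer $L-1$ of chain $u$. Add isolated spins until this step has used exactly $p_2=Kn\lfloor2p^{0.55}\rfloor$ spins.

Given the circuit and $g$, a leaf of type $(u,j)$ contributes to $O_S$ a term with mean
$$\phi_u^S(mt_j)^{|S|}+O\{\mathrm{TV}(\nu_{u,L-1},\pi)\}.$$
By Lemma 3, these remainders have expected total size $\preceq p^{0.55}\sqrt{B/N}\preceq p^{0.1}$. Two leaves have covariance $O(1/N)$, so the sum fluctuates by $\preceq p^{0.275}$. Rounding and clipping have expected effect $\preceq1$. Also $\sum_u\phi_u^S=0$ by (7). In view of (8), the $p_2$ spins therefore contribute
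$$\sqrt{p_1-V_{|S|}}\ \hat g_S,\qquad\hat g_S=K^{-1/2}\sum_ug_u\phi_u^S,$$
up to an error of expected size $\preceq p^{0.3}$. By (7), the $\hat g_S$ are independent standard normals. They are independent of the circuit.

Let $p'=p_0+p_1+p_2\le p/2$. The first $p_0$ spins change each overlap by at most $p_0$. Hence the overlap vector of all $p'$ spins is within $W_1$ distance $\preceq p^{0.3}$ of $N(0,p_1I)$.

The same holds for $p'$ independent uniform columns. Indeed, (14) applies to $p_1$ of them, and the others contribute $\preceq\sqrt{p_0+p_2}$.

Define $Q$ by adding $p-p'$ isolated spins and relabeling all spins uniformly at random. Lemma 7, together with the probability that the sources are not good, gives
$$\mathrm{TV}\big(\mathbb E\,Q^{\otimes n},P_0^{\otimes n}\big)\le n(2n+1)e^{-B}+2^{-n}+C^np^{-0.2}.$$
This tends to zero for small $c$.

It remains to check that $Q$ is an admissible alternative.

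- *Degree.* A spin has at most three neighbors from its own gate or source, and three more for each input that it feeds. Spins in layer $L$ feed nine inputs. All others feed at most six and carry at most one leaf. The degree is thus at most $30$.
- *Weights.* A coupling is either a leaf weight, lying in $[1/4,1]$, or a sum of at most $30$ terms from $\pm\{J,w,w',\gamma_w,\gamma_{w'}\}$. The nonzero absolute values lie in a fixed interval $[\alpha_0,\beta_0]$.
- *Edges.* Each cell is a complete graph on four spins, so there are at least $6KN>p/8$ edges.

The matching upper bound on $n_{\rm GoF}$ is (4). ∎

### B.3 Lemmas 3–5 and their proofs

**Lemma 3.** *For $0\le\ell\le L$, we have $\mathbb E\max_u\mathrm{TV}(\nu_{u,\ell},\pi)^2\preceq B/N_\ell$.*

*Proof.* Consider a layer of $M$ gates in Step 2 or 3, conditionally on the earlier layers. The number of gates with a given column changes by at most two under a transposition in a wiring, and by at most one when the noise of one gate changes. By Azuma's inequality and a union bound, with probability at least $1-1/p$ all these counts, in all layers, are within $\sqrt M\log p$ of their conditional means. We work on this event. The fraction of wrong spins in any layer and sample is then within $2^n\log p/\sqrt B\le1/400$ of its conditional mean.

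Take $e^{-2w}\le1/400$. If the input bundles of a node have error fractions at most $0.01$, its first layer has error fraction at most $0.04$. A layer fed by a single layer with error fraction at most $0.04$ has error fraction at most $3(0.04)^2+1/200<0.01$. By induction, all bundles and all chain layers have error fraction at most $0.01$ in every sample.

Let $\Phi(\nu)$ be the law of a gate's error pattern when its inputs are independent with law $\nu$. Then $\Phi(\pi)=\pi$, and $\Phi(\nu_{u,\ell})$ is the conditional mean of $\nu_{u,\ell+1}$. Flipping one input changes the gate's law by at most $e^{-2w}$ in total variation if the other two inputs agree. Under $\nu_{u,\ell}$ or $\pi$, they disagree in a given sample with probability at most $0.02$.

Let $\mathcal W$ be the Hamming–Wasserstein distance. Replacing the three inputs one at a time gives
$$\mathcal W(\nu_{u,\ell+1},\pi)\le3(e^{-2w}+0.02)\,\mathcal W(\nu_{u,\ell},\pi)+n2^n\log p/\sqrt{N_{\ell+1}}.$$
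The contraction factor is below $0.1$, and $\mathcal W(\nu_{u,0},\pi)\le n$. Hence
$$\mathrm{TV}(\nu_{u,\ell},\pi)\le\mathcal W(\nu_{u,\ell},\pi)\preceq2^{-\ell/2}=\sqrt{B/N_\ell}.$$
The exceptional event contributes at most $1/p$. ∎

The next lemma replaces random wirings by independent inputs, in the spirit of Hájek (1961). Consider *units*, each having at most nine input slots. The slots are partitioned into $\preceq1$ *pools* of common size $M$, and no unit has two slots in one pool. Each pool is wired to a fixed list of $M$ patterns whose empirical law is within total variation $\Delta$ of $\pi$, where $\Delta\ge\sqrt{2^n/M}$.

Unit $i$ has inputs $y_i=(y_{ij})_j$ and independent noise $U_i$. It returns a value $F_i(y_i,U_i)$ with $|F_i|\preceq1$. Let $\mathbb E_\pi$ refer to independent inputs with law $\pi$, and let $\Gamma(i,j)$ be the pool of slot $(i,j)$. Define
$$\bar F_\Gamma(y)=\frac1M\sum_{(i,j)\in\Gamma}\{\mathbb E_\pi(F_i\mid y_{ij}=y)-\mathbb E_\pi F_i\},\qquad F_i^\circ=F_i-\mathbb E_\pi F_i-\sum_j\bar F_{\Gamma(i,j)}(y_{ij}).\tag{9}$$

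**Lemma 4.** *(i) We have $\sum_i\operatorname{Var}_\pi F_i^\circ\le\sum_i\operatorname{Var}_\pi F_i$.*

*(ii) The inputs can be coupled with independent patterns $\tilde y_{ij}\sim\pi$, independently of the noise and without reference to the $F_i$, so that*
$$\mathbb E\Big|\sum_iF_i^\circ(y_i,U_i)-\sum_iF_i^\circ(\tilde y_i,U_i)\Big|\preceq\sqrt{M\Delta}+M\Delta^2.$$

*Proof.* Expanding the squares shows that the right side of (i) minus the left side equals $M\sum_\Gamma\mathbb E_\pi\bar F_\Gamma^2$. This proves (i).

For (ii), rescale so that $|F_i|\le1$. Independently for each pool, draw $M$ independent patterns from $\pi$. Pair them with the given list so that the number $D$ of unequal pairs is minimal. Then $\mathbb ED\le2M\Delta$. Assign the pairs to the slots by an independent uniform bijection. Both sets of inputs now have the required laws.

Replace $y$ by $\tilde y$ one pool at a time. For the current pool, condition on everything except its bijection. The change in the sum consists of $D$ bounded terms with pairwise covariances $O(1/M)$, so its variance is $O(D)$. Its mean is at most $2D\max_y|\Lambda(y)|$ in absolute value. Here $\Lambda(y)$ is the average of $F_i^\circ$ over the units meeting the pool, with $y$ placed in that pool's slot. The function $\Lambda$ depends only on the other pools and the noise, so it is independent of $D$.

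The other inputs of a unit are independent, with laws within $\Delta$ of $\pi$. If these laws were exactly $\pi$, then (9) would give $\mathbb E\Lambda(y)=0$. Hence $\mathbb E\Lambda(y)=O(\Delta)$. The inputs of two distinct units are within total variation $O(1/M)$ of being independent, so $\operatorname{Var}\Lambda(y)=O(1/M)$. Summing over $y$ gives $\mathbb E\max_y|\Lambda(y)|\preceq\Delta$.

The expected absolute change is thus $\preceq\sqrt{\mathbb ED}+\Delta\,\mathbb ED$. Summing over the pools proves (ii). ∎

**Lemma 5.** *There are numbers $V_1,\dots,V_n\in[0,p_1]$, the same for all good sources, such that the overlap vector of the $p_1$ spins added in Steps 3 and 4 is within $W_1$ distance $\preceq p^{0.3}$ of $N(0,\operatorname{diag}(V_{|S|}))$.*

*Proof.* Fix $S$ with $|S|=k\ge1$. Norms of functions are in $L^2(\pi)$, and $C_0$ denotes numerical constants that do not depend on $w$.

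**Part I. Cells.** Treat each cell as a unit whose inputs are nine error patterns, with $F=c_1^S+c_2^S+c_3^S+o^S$. By (7), averaging over the cells amounts to drawing the three phases $\phi=(\phi^1,\phi^2,\phi^3)$ independently and uniformly in each sample. Flipping all three phases in one sample of $S$ reverses the sign of $F$ in law. Hence $\sum_i\mathbb E_\pi F_i=0$.

Consider one sample, with independent input errors of probability $\delta$. Put $\xi=\operatorname{maj}(\phi)$, and $m_v=\mathbb E(v\mid\phi)$ for each spin $v$ of the cell. Given $\phi$, the mixers are independent, and
$$\mathbb P(c_i\ne\xi\mid\phi)\le3\delta+\delta^2\le4\delta,\qquad\mathbb P(o\ne\xi\mid\phi)\le3(4\delta)^2+\delta^2=49\delta^2.$$
With probability $3/4$ the phases are not unanimous. In that case a single error in either of the two agreeing inputs reverses their majority. Thus, for small $\delta$,
$$\mathbb P(c_i\ne\xi)\ge\tfrac32\delta(1-\delta)^2(1-\delta^2)\ge\tfrac54\delta.$$

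These bounds give $\mathbb Em_o^2\ge1-196\delta^2\ge e^{-\delta}$. They also show that $\mathbb E(oc_i)$ and $\mathbb E(m_om_{c_i})$ are both within $98\delta^2$ of $\mathbb E(\xi c_i)$, and so lie in $[0,1-2\delta]$. Since the samples are independent,
$$\begin{aligned}\frac1{KN}\sum_{\rm cells}\operatorname{Var}_\pi F_i&=\sum_{v,v'}\big\{(\mathbb Evv')^k-(\mathbb Em_vm_{v'})^k\big\}\\&\le4-e^{-\delta k}+6\cdot196\,\delta^2k(1-2\delta)^{k-1}\\&\le4-(1-C_0\delta)e^{-\delta k}.\end{aligned}\tag{10}$$
The terms with two distinct mixers vanish by conditional independence.

Next consider the pool formed by the $j$th inputs of $c_i$ that are wired to chain $u$. For one sample, let $h_v(z)$ be the mean of $v$ given that $\phi^j=1$ and that this input has error sign $z$. The other two phases are uniform. Hence $|h_v|\le1/2$ for each mixer. The other two mixers equal $\xi$ with probability at least $1-8\delta$, and $\mathbb E(\xi\mid\phi^j=1)=1/2$. Hence $|h_o|\le1/2+C_0\delta\le0.6$.

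For this pool, $\bar F_\Gamma(y)$ equals $\phi_u^S$ times the centered version of $\sum_v\prod_{a\in S}h_v(y_a)$. The sum over the nine pools of chain $u$ is therefore $\phi_u^SG(y)$, where $G$ does not depend on $u$. The function $G$ is the centered version of a function of $(y_a)_{a\in S}$ bounded by $36(0.6)^k$. These coordinates all equal one except with probability at most $k\delta$. Thus
$$\|G\|\le72(0.6)^k\sqrt{k\delta}\le C_0\sqrt\delta\,e^{-\delta k}.\tag{11}$$

**Part II. Chains.** Let $(\mathsf TH)(y)$ be the mean of $H$ at a gate's error pattern, when one input is $y$ and the other two are independent with law $\pi$. The functions $\prod_{a\in S'}(y_a-m)$ form an orthogonal eigenbasis of $\mathsf T$, with eigenvalues $b^{|S'|}$. So $\mathsf T$ preserves centered functions and has norm at most $b$ on them. For $f(y)=y^S-m^k$,
$$\|\mathsf Tf\|^2=\{m^2+b^2(1-m^2)\}^k-m^{2k}\le4b^2\delta k(1-3\delta)^{k-1}\le4b^2e^{-2\delta k}.$$

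Define $H_L=f+G$ and $H_{\ell-1}=f+6\mathsf TH_\ell$. If $6b\le1/2$, then
$$\|H_{\ell-1}-f\|\le12be^{-\delta k}+\tfrac12\|H_\ell-f\|.$$
By (11), $\|H_\ell-f\|\le\varepsilon e^{-\delta k}$ for all $\ell$, where $\varepsilon=24b+C_0\sqrt\delta\le1$. Since $\|f\|\le1$,
$$\|H_\ell\|^2\le1+3\varepsilon e^{-\delta k},\qquad\max_y|H_\ell(y)|\le\delta^{-n/2}\|H_\ell\|\preceq1.\tag{12}$$

Treat each gate in layer $\ell$ of chain $u$ as a unit whose value is $\phi_u^SH_\ell$, evaluated at the gate's error pattern. It has $\mathbb E_\pi F=0$ and $\operatorname{Var}_\pi F=\|H_\ell\|^2$. Its pools have $\bar F_\Gamma=\phi_u^S\mathsf TH_\ell$.

**Part III. Gaussian approximation.** Because $\sum_u\phi_u^S=0$, the chains contribute $\sum_u\phi_u^S\sum_vf(y_v)$ to $O_S$, where $v$ runs over layers $1,\dots,L$ of chain $u$. Apply (9) to the cells, and then to layers $L,L-1,\dots,1$ in turn. Each spin below layer $L$ fills six slots of the next layer. The recursion for $H_\ell$ therefore gives the exact identity
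$$O_S=\sum_{\text{all units}}F_i^\circ(y_i,U_i)+6\sum_u\phi_u^S\sum_{v\text{ in layer }0\text{ of }u}(\mathsf TH_1)(y_v).\tag{13}$$
The last term is $\preceq B$ in absolute value.

Now apply Lemma 4(ii) to layers $1,\dots,L$ and then to the cells, each time conditionally on the past. At each stage the law of the new pairs $(\tilde y_i,U_i)$ does not depend on the past. These pairs are thus independent across all units. The same coupling serves every $S$.

Put $\tilde O_S=\sum_iF_i^\circ(\tilde y_i,U_i)$. Lemma 3 lets us take $\mathbb E\Delta^2\preceq B/M$ at every stage, so
$$\mathbb E\|O-\tilde O\|_2\preceq(pB)^{1/4}+B\preceq p^{0.3}.$$

The vector $\tilde O$ is a sum of independent centered vectors of norm $\preceq1$. They fall into $KL+K^3\preceq1$ groups of identically distributed terms. By (14), applied to each group, $\tilde O$ is within $W_1$ distance $\preceq1$ of a centered Gaussian vector with the same covariance.

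The law of $\tilde O$ depends on the sources only through the multiset of phases, which (7) fixes. This multiset is invariant under permuting the samples and under flipping the sign of a sample. Flipping sample $a$ negates exactly those $\tilde O_S$ with $a\in S$. Hence the covariance is diagonal, with entries $V_{|S|}$ that do not depend on the sources.

Finally, there are fewer than $2KN$ chain gates. Lemma 4(i), (10) and (12) give
$$V_k\le p_1-KNe^{-\delta k}(1-C_0\delta-6\varepsilon).$$
For $w$ large enough, this is at most $p_1$ for all $k$ simultaneously. ∎

## C Proofs of Theorems 4–5 and a supporting lemma

### C.1 Proof of Theorem 4

We use two known facts. In a zero-field ferromagnet with weight $\beta$, the correlation $C_{ij}=\mathbb EX_iX_j$ is at least the probability that $i$ and $j$ are connected in bond percolation with parameter $\tanh\beta$. This follows from the random-cluster representation and the comparison inequality (Grimmett, 2006). When $(d-1)\tanh\beta>1$, this percolation on a random $d$-regular graph has a component of linear size with probability tending to one (Goerdt, 2001; Alon et al., 2004).

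Hence there is $\varrho=\varrho(d,\beta)\in(0,1)$ such that, for every large even $\ell$, some $d$-regular graph on $\ell$ vertices has $\sum_{i,j}C_{ij}\ge\varrho\ell^2$.

Choose an even $\ell\sim p^{1/3}$. Let $P$ consist of $M=\lfloor p/(4\ell)\rfloor$ copies of this ferromagnet, with all other spins isolated. Under $H_0$, take $Q=P$. Under $H_1$, obtain $Q$ by adding a matching of weight $\alpha$ on $2s$ of the isolated spins. In both cases, relabel $P$ and $Q$ by one common uniform permutation. Stack the two samples into an array with $r=2n$ rows.

Let $Y$ be the overlap vector of the $M$ copies. It has the same law under both hypotheses. It is a sum of $M$ independent, identically distributed vectors of norm at most $2^n\ell$. By spin-flip symmetry it is centered with diagonal covariance, and Jensen's inequality gives
$$\operatorname{Var}Y_S=M\sum_{i,j}C_{ij}^{|S|}\ge M\ell^2\varrho^{2n}\ge p\ell\varrho^{2n}/8=:\sigma^2.$$
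Let $G$ be a centered Gaussian vector with this covariance. By (14), $W_1(Y,G)\le5\cdot4^n\ell(1+\log p)$.

Let $A_0,A_1$ be the overlap vectors of the $2s$ designated spins under the two hypotheses. They are independent of $Y$. Each coordinate is a sum of $s$ independent centered terms bounded by two, so $\mathbb E\|A_i\|_2\le2^n\sqrt p$. Taking $G$ independent of them, we obtain
$$\mathrm{TV}(G+A_0,G+A_1)\le\mathbb E\|A_0-A_1\|_2/\sigma\le6(2/\varrho)^n/\sqrt\ell.$$

At least $p/2$ spins are isolated in both models. By Lemma 7 and the triangle inequality for the metric $D_r$ defined there, the total variation between the two mixtures is at most
$$6(2/\varrho)^n\ell^{-1/2}+10\cdot8^n\ell(1+\log p)p^{-1/2}.$$
This tends to zero when $n\le c\log p$ and $c=c(d,\beta)$ is small. ∎

### C.2 Proof of Theorem 5

Let $\mu=(\mathbb E_QX_iX_j-\mathbb E_PX_iX_j)_{i<j}$. Form two independent empirical versions $\hat\mu,\hat\mu'$, each using $n$ samples from each model. Lemma 2, with reference model $P_0$, bounds their covariances by $2\kappa/n$ in operator norm. As in (5), $\langle\hat\mu,\hat\mu'\rangle$ has mean $\|\mu\|_2^2$ and variance at most
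$$4\kappa\|\mu\|_2^2/n+2\kappa^2p^2/n^2.$$
Under $H_0$ we have $\mu=0$. Under $H_1$, Lemma 6 gives $\|\mu\|_2^2\ge c_1^2s\alpha^2$. Reject when $\langle\hat\mu,\hat\mu'\rangle\ge c_1^2s\alpha^2/2$. By Chebyshev's inequality, both errors are at most $1/8$ once $n\ge C(d,\beta)\,p/(s\alpha^2)$. ∎

### C.3 Lemma 6 and its proof

**Lemma 6.** *For $P=P_\theta$ and $Q=P_{\theta'}$ in $\mathcal I$, we have $\|\mu\|_2\ge c_1\|\theta'-\theta\|_2$, where $c_1=e^{-4\beta d}/(8d^2)$.*

*Proof.* Put $v=\theta'-\theta$ and $f(x)=\sum_{i<j}v_{ij}x_ix_j$. Then
$$\langle v,\mu\rangle=\int_0^1\operatorname{Var}_{\theta+tv}(f)\,dt.$$
The union of the two graphs has degree at most $2d$. Greedy coloring partitions its edges into at most $8d^2$ induced matchings. One of them, $M$, satisfies $\sum_Mv_{ij}^2\ge\|v\|_2^2/(8d^2)$.

Condition on all spins outside $M$. The pairs in $M$ become independent, and each configuration of a pair has probability at least $e^{-4\beta d}/4$. The function $f$ becomes a constant plus a sum over the pairs of terms $v_{ij}x_ix_j+h_ix_i+h_jx_j$. Such a term has variance at least $v_{ij}^2$ under the uniform law, and hence conditional variance at least $e^{-4\beta d}v_{ij}^2$. Therefore $\langle v,\mu\rangle\ge c_1\|v\|_2^2$, and the Cauchy–Schwarz inequality gives the claim. ∎

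## D Gaussian approximation and smoothing

Central limit theorems for histograms were used to prove testing lower bounds by Valiant and Valiant (2011). We use the following version, due to Zhai (2018, Theorem 1.1). If $Y_1,\dots,Y_M\in\mathbb R^q$ are independent and identically distributed, with mean zero, covariance $\Sigma$ and $\|Y_i\|_2\le a$, then
$$W_2\Big(\sum_iY_i,\ N(0,M\Sigma)\Big)\le5a\sqrt q\,(1+\log M).\tag{14}$$
The same bound holds for $W_1$.

To pass to total variation, define
$$D_r(O,O')=\inf\mathbb E\min\big\{1,\sqrt{2^r/p}\,\|O-O'\|_2\big\},$$
where the infimum is over couplings. This is a metric on laws, bounded by both $\mathrm{TV}$ and $\sqrt{2^r/p}\,W_1$.

**Lemma 7.** *Let two random sign arrays, each with $r$ rows and $p'\le p/2$ columns, have overlap vectors $O$ and $O'$. Append $p-p'$ independent uniform columns to each, and permute all columns uniformly. The resulting arrays are within total variation $D_r(O,O')$.*

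*Proof.* After permutation, each array is uniform given its histogram of columns, so it suffices to compare histograms. Fix values $H,H'$ of the two original histograms. They have equal totals, so Parseval's identity gives
$$\|H-H'\|_1\le2^{r/2}\|H-H'\|_2=\|O-O'\|_2.$$
Thus $H'$ is obtained from $H$ by changing at most $\|O-O'\|_2$ columns.

Let $F$ be the histogram of the $M=p-p'$ appended columns, and let $e_y$ be the histogram of a single column $y$. The law of $F+e_y$ has density $2^rh_y/(M+1)$ with respect to the uniform multinomial histogram $h$ with $M+1$ trials. Hence
$$\mathrm{TV}(F+e_y,F+e_{y'})=\frac{2^r\,\mathbb E|h_y-h_{y'}|}{2(M+1)}\le\sqrt{\frac{2^r}{2(M+1)}}\le\sqrt{2^r/p}.$$
By translation invariance and the triangle inequality,
$$\mathrm{TV}(F+H,F+H')\le\min\big\{1,\sqrt{2^r/p}\,\|O-O'\|_2\big\}.$$
Averaging over a coupling of $O$ and $O'$ completes the proof. ∎
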